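# On the cost of resolving sets for reverse convex problems with few nonconvex variables

Claude

*Autonomous unpublished manuscript*

We consider regular linear programs of bit size $L$ with one reverse convex constraint $\psi(t)\ge y$, where $\psi$ is a fixed strongly convex $C^s$ function of $r$ variables and $s\ge2$. For almost every $\psi$ and $L\ge C\log^2(1/\Delta)$, constructing a resolving set of accuracy $\Delta$ from linearized problems takes $\min\{\Delta^{-r/2},L\Delta^{-r(1/2-1/s)}\}$ of them in the worst case, up to logarithmic factors. The lower bound holds for every such $\psi$.

## 1. Introduction

A global search method must be able to leave a local solution that is not global. For the reverse convex problem

$$f(x)\downarrow\min,\quad x\in S,\quad g(x)\ge0,\tag{P}$$

with convex $g$, Strekalovsky's strategy [19, 20] does this by linearizing $g$ at finitely many points of the level surface $g=0$. The convergence theorem of [19] requires these points to form a *resolving set* at every iteration. That such sets can be constructed is an assumption there, and the work involved is not estimated.

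We estimate this work when $f$ is linear, $S$ is a rational polytope of any dimension, and $g(x)=\psi(t)-y$. Here $\psi$ is a fixed strongly convex function of $r$ of the variables.

For problems with $r$ nonconvex variables, the standard bound at accuracy $\Delta$ is $O(\Delta^{-r/2})$ subproblems. For quadratic programs it is due to Vavasis [21]; see [6] for recent developments. Pirani [18] obtains the same exponent for smooth d.c. problems. He shows that it is sharp for uniform approximation by tangent planes, and notes that this gives no lower bound for an adaptive search. Exact solution is NP-hard already with one concave square [17, 13]. The smoothed analysis of Kelner and Nikolova [11] gives polynomial expected time for certain polytopes, when the function is perturbed *after* the polytope has been chosen.

Here the function is fixed first, and the polytope may be chosen with full knowledge of it. Even so, $r/2$ is usually not the right exponent. Let $\psi\in C^s$ with $s\ge2$, let $L$ be the bit size of $f$ and $S$, and put

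$$\alpha=r\Big(\frac12-\frac1s\Big).$$

For almost every $\psi$, in the sense of prevalence, and for all problems satisfying the regularity condition (V) below, we construct a resolving set from at most

$$C\min\{\Delta^{-r/2},\ L\,\Delta^{-\alpha}\log^{r+2}(1/\Delta)\}\tag{1.1}$$

linearized problems (Theorem 4.3). Conversely, take any strongly convex $\psi\in C^s$, small $\Delta$, and $L\ge C\log^2(1/\Delta)$. Every procedure that sees $S$ only through linearized problems needs, in the worst case, at least

$$c\min\{\Delta^{-r/2},\ L\,\Delta^{-\alpha}\log^{-2}(1/\Delta)\}\tag{1.2}$$

of them (Theorem 5.3).

Thus a typical surface becomes more expensive as it becomes smoother. One polynomial fits $\psi$ within $\Delta$ on a cube of side about $\Delta^{1/s}$, and a short linear program can imitate this polynomial. For a typical $\psi$, each further cube costs further bits.

The case $s=2$ is a threshold. For almost every strongly convex $C^2$ function given by an oracle, all our problems are solvable in time polynomial in $L$ and $\log(1/\Delta)$ (Corollary 4.4). For every strongly convex $C^s$ function with $s>2$, satisfiability reduces to (P) using the same kind of oracle (Theorem 5.4). Under the usual complexity hypotheses, this extends the lower bound on the exponent to algorithms that read the description of $S$, for efficiently computable $\psi$ and for our random examples (Corollary 5.5).

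Section 2 recalls the notions of [19], and Section 3 describes the construction. Sections 4 and 5 prove the upper and lower bounds.

## 2. Linearized problems and resolving sets

Fix an integer $r\ge1$ and a real $s\ge2$, and put $k=\lfloor s\rfloor$ and $T=[0,1]^r$. The space $C^s(T)$ consists of the $k$ times continuously differentiable functions whose $k$th derivatives, if $s>k$, are Hölder with exponent $s-k$. We write

$$x=(t,y,\xi)\in R^r\times R\times R^{n-r-1},\qquad g(x)=\psi(t)-y,$$

and assume:

**(C)** $\psi\in C^s(T)$, and $mI\preceq\nabla^2\psi\preceq\Lambda I$ on $T$ for some rational $m,\Lambda>0$.

How the convex function $\psi$ is continued outside $T$ plays no role.

The function $f$ is linear with rational coefficients. The set $S$ is bounded and is given by rational linear inequalities, among them $0\le t_i\le1$ and $|y|\le R_0$. The *size* of a problem is the number of bits in the list of its nonzero coefficients and their positions. There are fewer than $2^{L+1}$ problems of size at most $L$, and $R_0\le2^L$ for each of them.

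Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $r,s,\psi$. Let $f_*$ be the optimal value of (P). A *$\Delta$-solution* is a feasible point with $f\le f_*+\Delta$, where $0<\Delta\le1/2$. Put

$$S_\zeta=\{x\in S\mid f(x)\le\zeta\},\qquad V(\zeta)=\max_{S_\zeta}g.$$

Let $z\in S$, $g(z)=0$, and $\zeta=f(z)$. A point $v$ of the level surface gives the *linearized problem*

$$\langle\nabla g(v),x\rangle\uparrow\max,\quad x\in S_\zeta.\tag{2.1}$$

Given such points $v^1,\dots,v^N$, let $u^i$ be $\delta$-solutions of the corresponding problems (2.1). Let $w^i$ maximize $\langle\nabla g(w),u^i-w\rangle$ over $g(w)=0$ to within $\delta$. Set

$$\eta=\max_i\langle\nabla g(w^i),u^i-w^i\rangle,\qquad \varphi(z)=\sup\{\langle\nabla g(v),x-v\rangle\mid x\in S_\zeta,\ g(v)=0\}.$$

*Definition 2.1* [19]. The set $\{v^i\}$ is *strictly $(\Delta,\delta,\varepsilon,\Theta)$-resolving*, where $0<\Theta<1$, if $f(z)>f_*+\Delta$ implies $\eta>0$ and $\eta>\Theta\varphi(z)-\varepsilon$.

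One well-chosen point always suffices. We therefore measure the cost of a resolving set by the number of problems (2.1) solved in finding and using it.

If $v$ has $t$-coordinate $a$, then $\langle\nabla g(v),x-v\rangle$ equals

$$\ell_a(x):=\psi(a)+\langle\nabla\psi(a),t-a\rangle-y.$$

For $a,t\in T$, assumption (C) gives

$$g(x)-\tfrac\Lambda2|t-a|^2\le\ell_a(x)\le g(x)-\tfrac m2|t-a|^2.\tag{2.2}$$

In particular $\sup_a\ell_a(x)=g(x)$. Writing $F(a)=\max_{S_\zeta}\ell_a$, we obtain

$$\varphi(z)=V(\zeta),\qquad \max_iF(a^i)-2\delta\le\eta\le\max_ig(u^i).\tag{2.3}$$

Our regularity condition, with a constant $0<\kappa\le1$, is:

**(V)** $V(\zeta)\ge\kappa(\zeta-f_*)$ for $f_*\le\zeta\le f_*+1$.

*Remark 2.2.* Assumption (H) of [19] asks that each $v\in S$ with $g(v)=0$ admit $h\in S$ with $\langle\nabla g(v),h-v\rangle>0$. It implies (V) for some $\kappa$: either $g>0$ at a solution, or one moves from a solution towards $h$. So (V) is a quantitative form of (H).

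## 3. Construction of a resolving set

We use a standard subdivision scheme. Bounding its work by the size of near-optimal sets is also standard; see [15]. Let $S_\zeta\ne\emptyset$ and $0<\gamma\le1/2$, and put $e_i=\Lambda r4^{-i}/8$.

*Step 0.* Set $i:=0$ and $\mathcal B_0:=\{T\}$.

*Step 1.* For the center $a$ of each cube in $\mathcal B_i$, solve (2.1) accurately enough to obtain $u_a\in S_\zeta$ and a number $\tilde F(a)$ with $F(a)-e_i\le\tilde F(a)\le\ell_a(u_a)$. Set $F_i:=\max_a\tilde F(a)$.

*Step 2.* If $2e_i\le\gamma$, stop and return the set $\mathcal A$ of points $(a,\psi(a),0)$ over these centers.

*Step 3.* Keep the cubes with $\tilde F(a)\ge F_i-2e_i$. Divide each into $2^r$ equal cubes to form $\mathcal B_{i+1}$. Set $i:=i+1$ and go to Step 1.

For a nonempty compact set $Y\subset T\times R$, define

$$W(Y,\gamma)=\{t\mid g(t,y)\ge\max_Yg-\gamma\text{ for some }(t,y)\in Y\}.$$

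Let $Y_\zeta$ be the projection of $S_\zeta$ onto the coordinates $(t,y)$.

**LEMMA 3.1.** *Assume (C).*

*(a) At every stage, $V(\zeta)-2e_i\le F_i\le V(\zeta)$.*

*(b) If $W(Y_\zeta,4e_i)$ is covered by $N$ cubes of side $\rho$, then $|\mathcal B_{i+1}|\le CN(1+2^i\rho)^r$.*

*(c) If (V) holds, $\gamma=(1-\Theta)\kappa\Delta/2$, and $\delta\le\gamma/2$, then $\mathcal A$ is strictly $(\Delta,\delta,\varepsilon,\Theta)$-resolving for every $\varepsilon>0$.*

*Proof.* (a) The upper bound follows from (2.2). Fix a maximizer of $g$ on $S_\zeta$, with $t$-coordinate $t^*$. If a cube of $\mathcal B_i$ with center $a$ contains $t^*$, then $F(a)\ge V(\zeta)-e_i$ by (2.2). Hence $\tilde F(a)\ge V(\zeta)-2e_i$, and this cube is kept. Induction gives (a).

(b) For a kept cube, $\ell_a(u_a)\ge V(\zeta)-4e_i$. By (2.2), the $t$-coordinate of $u_a$ lies in $W(Y_\zeta,4e_i)$ and within $C2^{-i}$ of $a$. The centers lie on a lattice of step $2^{-i}$, which gives the count.

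(c) If $\zeta>f_*+\Delta$, then $V(\zeta)\ge\kappa\Delta$. By (a) and (2.3),

$$\eta\ge V(\zeta)-2\gamma\ge\Theta V(\zeta)=\Theta\varphi(z)>0.\qquad\square$$

## 4. Cost of the construction for almost every surface

Following [9], a property holds for *almost every* element of a Banach space if it holds on a Borel set all of whose translates have full measure for some compactly supported probability measure. Such sets are called prevalent, and they are dense. The functions satisfying (C) form an open subset of $C^s(T)$.

Our measure is the law of a random series. Let $K\ge2$ be an integer to be chosen below. Put

$$h_j=K^{-j},\qquad A_j=(j+1)^{-2}h_j^s.$$

Let $\mathcal Q_j$ be the partition of $T$ into closed cubes of side $h_j$. For $Q\in\mathcal Q_j$ with center $c_Q$, write $\tau_Q=(t-c_Q)/h_j$. Fix a piecewise polynomial $\chi:R^r\to[0,1]$ of class $C^{k+1}$, with rational data, equal to 1 on $[-\frac12,\frac12]^r$ and to 0 outside $(-1,1)^r$. Define

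$$X=\sum_{j\ge0}X_j,\qquad X_j(t)=A_j\sum_{Q\in\mathcal Q_j}\chi(\tau_Q)\big(\theta_Q+\langle\beta_Q,\tau_Q\rangle\big),\tag{4.1}$$

where the $(\theta_Q,\beta_Q)$ are independent and uniform in $[-1,1]^{1+r}$.

At most $2^r$ terms of $X_j$ are nonzero at any point. Hence

$$\sum_{i\ge j}|X_i|\le bA_j,\qquad b:=2^{r+1}(r+1).\tag{4.2}$$

The derivatives of $X_j$ of order $i\le k+1$ are $O(A_jh_j^{-i})$, so $\|X_j\|_{C^s}=O((j+1)^{-2})$. The series therefore converges in $C^s(T)$, uniformly in the coefficients, and its law has compact support.

Near-optimal sets of a single random function have been studied for Brownian motion [8]. We need an exponential tail bound that is uniform in the feasible set. Let $N_J(Y)$ be the number of cubes of $\mathcal Q_J$ that meet $W(Y,A_J)$.

**LEMMA 4.1.** *There are $K$, $\lambda>0$ and $C$, depending only on $r$, with the following property. Let $\psi=\psi_0+X$ with $\psi_0\in C^s(T)$. Then for every nonempty compact $Y\subset T\times R$ and all $J,N\ge0$,*

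$$\mathbb P\{N_J(Y)>N\}\le CA_J^{-1}e^{-\lambda N}.$$

*Proof.* (1) Put $g_j=\psi_0+\sum_{i<j}X_i-y$. Let $M_j(Q)$ be the maximum of $g_j$ on $Y\cap(Q\times R)$, or $-\infty$ if this set is empty. Fix a real number $v$. Call $T$ *alive*. Call a child $Q'\in\mathcal Q_{j+1}$ of an alive cube $Q\in\mathcal Q_j$ alive if

$$v-2bA_{j+1}\le M_{j+1}(Q')\le M_{j+1}(Q)\le v+2bA_{j+1}.\tag{4.3}$$

The alive cubes of $\mathcal Q_j$ are determined by the layers $X_i$ with $i<j$. Let $Z_j$ be their number, and let $Z_Q$ be the number of alive children of $Q$.

(2) Fix an alive $Q\in\mathcal Q_j$ and all coefficients except $(\theta,\beta)=(\theta_Q,\beta_Q)$. We show that $\mathbb EZ_Q\le1/2$ when $K$ is large. The argument combines the isolating effect of a random linear term (compare [3]) with Minty's change of variables [14].

Over $Q$ we have $g_{j+1}/A_j=\Phi+\theta+\langle\beta,\tau\rangle$, where $\tau=\tau_Q$ and $\Phi$ does not depend on $(\theta,\beta)$. Put $\epsilon=2bK^{-2}$. Since $s\ge2$, we have $2bA_{j+1}/A_j\le\epsilon$.

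For a child $Q'$, let $B_{Q'}$ be the set of $\beta\in[-1,1]^r$ for which some point of $Y$ over $Q'$ maximizes $\Phi+\langle\beta,\tau\rangle$ on $Y\cap(Q\times R)$ to within $2\epsilon$. If $Q'$ is alive, then $\beta\in B_{Q'}$. Moreover, $\theta$ then lies in an interval of length at most $2\epsilon$ determined by $\beta$. Therefore

$$\mathbb EZ_Q\le\epsilon\,2^{-r}\sum_{Q'}\operatorname{vol}B_{Q'}.\tag{4.4}$$

Let $c'$ denote the center of $Q'$ in the coordinate $\tau$. Suppose that $c'+\beta'=c''+\beta''$ with $\beta'\in B_{Q'}$ and $\beta''\in B_{Q''}$. Let $\tau',\tau''$ be the corresponding near-maximizers. Adding their two near-optimality inequalities gives

$$\langle\beta'-\beta'',\tau'-\tau''\rangle\ge-4\epsilon.$$

Since $|\tau'-c'|$ and $|\tau''-c''|$ are at most $\sqrt r/(2K)$, it follows that

$$|c'-c''|^2-|c'-c''|\sqrt r/K\le8bK^{-2}.$$

Thus $|c'-c''|\le C/K$. The centers have spacing $1/K$, so the sets $c'+B_{Q'}\subset[-2,2]^r$ overlap with multiplicity bounded in terms of $r$. By (4.4), $\mathbb EZ_Q\le CK^{-2}$. Choose $K$ so that this is at most $1/2$.

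(3) Split $\mathcal Q_j$ into $2^r$ classes by the parities of the cube indices. The term of (4.1) belonging to a cube vanishes on all other cubes of its class. Hence, given the earlier layers and the coefficients of the other classes, the variables $Z_Q$ within one class are independent.

Put $\lambda=(2K)^{-r}$. Since $Z_Q\le K^r$ and $e^x\le1+2x$ on $[0,1]$, part (2) bounds the conditional expectation of $\exp(2^r\lambda Z_Q)$ by $\exp(2^r\lambda)$. Hölder's inequality over the $2^r$ classes gives

$$\mathbb E\big[e^{\lambda Z_{j+1}}\mid X_0,\dots,X_{j-1}\big]\le e^{\lambda Z_j}.$$

Consequently $\mathbb P\{Z_J>N\}\le e^{\lambda(1-N)}$.

(4) Suppose that $|v-\max_Yg|\le A_J$. Let $Q'\in\mathcal Q_{j+1}$, with $j<J$, meet $W(Y,A_J)$, and let $Q$ be its parent. By (4.2),

$$M_{j+1}(Q')\ge v-(b+2)A_{j+1},\qquad M_{j+1}(Q)\le v+(b+1)A_{j+1}.$$

By induction all such cubes are alive, so $N_J(Y)\le Z_J$. The number $\max_Yg$ lies within $b$ of the nonrandom number $\max_Yg_0$. A union bound over a grid of $CA_J^{-1}$ values of $v$ finishes the proof. $\square$

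We now count descriptions of polytopes, as is done in lower bounds for extended formulations [7].

**LEMMA 4.2.** *For almost every $\psi\in C^s(T)$ there are $c,C$ such that the following holds for all $L$ and all problems of size at most $L$ with $S\neq\emptyset$.*

*(a) For every real $\zeta$ with $S_\zeta\ne\emptyset$ and every $0<\gamma\le1/2$, the set $W(Y_\zeta,\gamma)$ is covered by $C(L+\log(1/\gamma))$ cubes of side $C(\gamma\log^2(1/\gamma))^{1/s}$.*

*(b) $|\max_Sg|\ge c4^{-L}$.*

*For each fixed $\psi_0\in C^s(T)$, both assertions hold with probability one for $\psi=\psi_0+X$.*

*Proof.* (a) Given $J$, divide $T\times R$ into closed cubes of side $1/\lceil A_J^{-2}\rceil$. Let $\hat Y_\zeta$ be the union of those that meet $Y_\zeta$. For a fixed problem these unions increase with $\zeta$. So the number of distinct nonempty unions is at most the number of cubes meeting $T\times[-2^L,2^L]$.

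Altogether, problems of size at most $L$ produce $e^{O(L+J)}$ sets $\hat Y_\zeta$, and these sets do not depend on $\psi$. By Lemma 4.1, for a suitable $C=C(r,s)$ they all satisfy

$$N_J(\hat Y_\zeta)\le C(L+J)\tag{4.5}$$

except with probability $2^{-L-J}$. By the Borel–Cantelli lemma, almost surely only finitely many pairs $(L,J)$ fail. Since $N_J\le K^{rJ}$, inequality (4.5) then holds for all pairs with a constant depending on $\psi$.

The function $g$ is Lipschitz. Hence for $J\ge J_0(\psi)$ its maxima on $\hat Y_\zeta$ and $Y_\zeta$ differ by at most $A_J/2$, and

$$W(Y_\zeta,A_J/2)\subset W(\hat Y_\zeta,A_J).$$

For small $\gamma$, take the largest $J$ with $A_J\ge2\gamma$. Then $J\le C\log(1/\gamma)$ and $h_J^s\le C\gamma\log^2(1/\gamma)$, as required. For the remaining $\gamma$, enlarge $C$.

(b) The coefficient $\theta_T$ enters $g$ as an additive constant. So for each polytope of size $L$, the event $|\max_Sg|<4^{-L}$ has probability at most $4^{-L}$, and the event $\max_Sg=0$ has probability zero. Apply the Borel–Cantelli lemma again.

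Finally, (4.5) and (b) involve countably many fixed compact sets. They therefore define a Borel subset of $C^s(T)$. $\square$

**THEOREM 4.3.** *For almost every $\psi$ satisfying (C), every problem of size at most $L$, and every $\zeta$ with $S_\zeta\ne\emptyset$, the construction of Section 3 solves at most*

$$C\min\{\gamma^{-r/2},\ L\gamma^{-\alpha}\log^{r+2}(1/\gamma)\}$$

*linearized problems. Under (V), with the parameters of Lemma 3.1(c), it gives a strictly resolving set at cost (1.1), where $C$ also depends on $\kappa$ and $\Theta$.*

*Proof.* The last stage has $4^i\le C/\gamma$. The inequality $|\mathcal B_i|\le2^{ir}$ gives the first bound. Lemmas 3.1(b) and 4.2(a) give

$$|\mathcal B_{i+1}|\le C(L+i)\Big(1+2^i\big(4^{-i}(i+1)^2\big)^{1/s}\Big)^r\le C(L+i)(i+1)^r4^{i\alpha}.$$

Summing over $i$ gives the second bound. $\square$

An *oracle for $\psi$* returns $\psi(a)$ and $\nabla\psi(a)$, at a rational $a\in T$, to a requested number of binary digits.

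**COROLLARY 4.4.** *For almost every $\psi\in C^2(T)$ satisfying (C), an algorithm with an oracle for $\psi$ decides feasibility of (P) exactly and, if (P) is feasible, finds a $\Delta$-solution. Its time is polynomial in $L$ and $\log(1/\Delta)$. Condition (V) is not needed.*

*Proof.* Here $\alpha=0$. Step 1 is performed by linear programming, with a rational affine function lying between $\ell_a-e_i$ and $\ell_a$ on $S$.

For rational $\zeta$, the set $S_\zeta$ is itself an admissible polytope, of size $L'$ say. If it is nonempty, run the construction with $\gamma=c4^{-L'}/2$. By Lemmas 3.1(a) and 4.2(b), the final $F_i$ is positive exactly when $V(\zeta)\ge0$. In that case the best $u_a$ is feasible and has $f(u_a)\le\zeta$.

Since $|f|\le2^{L^{O(1)}}$ on $S$, bisection in $\zeta$ completes the proof. $\square$

*Example 4.5.* For a large integer $c_0$, every realization of $\psi(t)=c_0|t|^2+X(t)$ satisfies (C). Theorem 4.3 holds for this function with probability one, and so does Corollary 4.4 when $s=2$.

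## 5. Lower bounds

In this section $\psi$ is any function satisfying (C). Our polytopes have distinguished coordinates $(t,\sigma)$, and we call

$$e=\sigma-\psi(t)$$

the *gap*. It is a concave function.

We first build a short linear system that follows the graph of $\psi$ over a small cube. We use the sawtooth representation of the square [22, 2], a relative of the construction in [5], and a Jensen inequality for formal moments in the spirit of [12].

**LEMMA 5.1.** *There are constants $\rho_0,C_1>0$ with the following property. Let $Q=t_0+\rho T\subset T$ be a dyadic cube with $\rho\le\rho_0$, and let $d$ be the power of two in $[C_1\rho^s,2C_1\rho^s)$. There is a polytope $P_Q$ described by $O(\log(1/\rho))$ nonzero coefficients of $O(\log(1/\rho))$ bits each. Its coordinates include $\bar u\in T$, $q\in R^r$, $t=t_0+\rho\bar u$ and $\sigma$, with $|\sigma|\le C$. Moreover:*

*(a) on $P_Q$ we have $e\ge\frac m8\rho^2\max\{D,0\}$, where $D=\sum_i(q_i-\bar u_i^2)$;*

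*(b) for each $u\in T$ there is a point of $P_Q$ with $\bar u=u$, $q_i=u_i^2$ for all $i$, and $e\le d$.*

*For rational $s$, the system is computable from the oracle in time polynomial in $\log(1/\rho)$.*

*Proof.* (1) On $T$, the function $\psi(t_0+\rho u)$ differs from its Taylor polynomial of degree $k$ by $O(\rho^s)$. The difference is also $o(\rho^2)$, uniformly in $t_0$; for $s=2$ this follows from uniform continuity of the Hessian.

Compute the values of this function at the nodes $\nu/k$, for multi-indices $|\nu|\le k$, with error at most $\epsilon:=\rho^{k+1}$. Let $p$ be the interpolating polynomial of degree at most $k$. Interpolation is a fixed linear map that reproduces such polynomials. So the coefficients of $p$ differ from the Taylor coefficients by amounts that are both $O(\rho^s)$ and $o(\rho^2)$. In particular,

$$|p(u)-\psi(t_0+\rho u)|\le C\rho^s\quad\text{on }T.\tag{5.1}$$

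The form $\frac12\langle\nabla^2\psi(t_0)u,u\rangle-\frac m4|u|^2$ is a sum of $r$ squares of bounded linear forms. Round their coefficients to a fixed fine rational grid. For any prescribed $\epsilon_0>0$ and all small $\rho$, this gives

$$p(u)=\text{affine}+\rho^2\Big(\frac m4|u|^2+\sum_{i=1}^rl_i(u)^2+G(u)\Big),\tag{5.2}$$

where all coefficients of $G$ are at most $\epsilon_0$ in absolute value. The $l_i$ belong to a finite set $\mathcal L$ of rational linear forms that does not depend on $Q$. Add the forms $u_i$ and $u_i\pm u_j$ to $\mathcal L$.

For $\bar u\in T$ put $U=u-\bar u$. Taylor's formula with integral remainder gives

$$G(u)-G(\bar u)-\langle\nabla G(\bar u),U\rangle=\sum_{i,j,\,|\nu|\le k-2}c_{ij\nu}u^\nu U_iU_j,\tag{5.3}$$

with $\sum|c_{ij\nu}|\le C(r,k)\epsilon_0$. Fix $\epsilon_0$ so that this bound is at most $m/8$.

(2) Consider the following system in $w\in[0,2]$, $a_0,\dots,a_{n_1}$ and $\omega_2$:

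$$0\le a_i\le2\min\{a_{i-1},w-a_{i-1}\}\quad(1\le i\le n_1),\qquad \omega_2\ge a_0-\sum_{i=1}^{n_1}4^{-i}a_i-4^{-n_1}.\tag{5.4}$$

Put $\pi(x)=x(1-x)$ and $H(x)=2\min\{x,1-x\}$. Then $4\pi(x)=H(x)+\pi(H(x))$, and $x+\pi(x)$ increases on $[0,1]$. Hence for $w=1$,

$$a_0-\sum_{i=1}^{n_1}4^{-i}a_i\ge a_0^2+4^{-n_1}\pi(a_{n_1}),$$

with equality when $a_i=H(a_{i-1})$ for all $i$.

Scaling by $w$ yields two facts, both of which are immediate for $w=0$. First, (5.4) implies

$$\omega_2-2ca_0+c^2w\ge-4^{-n_1}\quad\text{for all real }c.$$

Second, (5.4) is solvable whenever $(w,a_0,\omega_2)=(w,wx,wx^2)$ with $x\in[0,1]$.

(3) Introduce variables $E[u^\nu]\in[0,1]$ for $|\nu|\le k$, with $E[1]=1$, and extend $E$ linearly to polynomials. Put

$$\bar u_i=E[u_i],\qquad q_i=E[u_i^2],\qquad \sigma=E[p]+d/2.$$

For each $l\in\mathcal L$, fix an invertible rational affine rescaling $x$ of $l$ with values in $[0,1]$ on $T$. For each weight $\omega\in\{1\}\cup\{1\pm u^\nu:|\nu|\le k-2\}$, impose a copy of (5.4) on

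$$(w,a_0,\omega_2)=(E[\omega],E[\omega x],E[\omega x^2]).$$

This defines $P_Q$. For a suitable $n_1=O(\log(1/\rho))$, the first fact gives $E[\omega\,l(U)^2]\ge-\epsilon$. Therefore

$$E[l(U)^2]\ge-\epsilon,\qquad D=E[|U|^2]\ge-r\epsilon,\qquad |E[u^\nu l(U)^2]|\le E[l(U)^2]+\epsilon.$$

Using $4U_iU_j=(U_i+U_j)^2-(U_i-U_j)^2$ for $i\ne j$, we get $|E[u^\nu U_iU_j]|\le D+r\epsilon$ for all $i,j$. Now (5.2) and (5.3) give

$$E[p]-p(\bar u)\ge\rho^2\Big(\frac m4D-r\epsilon-\frac m8(D+r\epsilon)\Big)\ge\frac m8\rho^2\max\{D,0\}-C\epsilon.$$

Together with (5.1), this proves (a) when $C_1$ is large. For (b), let $E$ be evaluation at $u$. It is admissible by the second fact, and $e\le d$ by (5.1). $\square$

We turn such polytopes into problems (P) by Balas's formulation of a convex hull [1]. Let $P_1,\dots,P_M$ be polytopes on which

$$t\in[\tfrac12,1]^r,\qquad|\sigma|\le C,\qquad e\ge-4d.$$

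Let $P_0$ be a rational point $(t,\sigma)=(0,\sigma_0)$ with gap $\zeta$, where $|\zeta|\le4d$. Write $P_i=\{x^i\mid H_ix^i\le b_i\}$. In all our systems, even infeasible ones, $H_ix^i\le0$ forces $x^i=0$. Define $S$ and $f$ by

$$H_ix^i\le\lambda_ib_i,\quad\lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad(t,\sigma)=\sum_i(t^i,\sigma^i),\quad|y|\le R_0,\qquad f=\sigma-y,\tag{5.5}$$

where $R_0$ is a large constant. Let $z$ be the point with $\lambda_0=1$ and $y=\psi(0)$. Then $g(z)=0$, $f(z)=\zeta$, and

$$f-g=e\ge\sum_{\lambda_i>0}\lambda_i\,e(x^i/\lambda_i)\quad\text{on }S.\tag{5.6}$$

**LEMMA 5.2.** *Problem (5.5) has $f_*=\min_Se$ and satisfies (V) with equality and $\kappa=1$. If $d$ is small, $z$ is a strict local solution.*

*Proof.* Feasibility means $f\ge e$, and $y$ can be varied without changing $e$. This gives $f_*=\min_Se$ and $V(\zeta')=\zeta'-f_*$ for $f_*\le\zeta'\le f_*+1$.

Let $x$ be feasible with $\lambda:=1-\lambda_0\in(0,1/2]$. Then $(t,\sigma)=(1-\lambda)(0,\sigma_0)+\lambda(t',\sigma')$, where $|t'|\ge1/2$ and $(t',\sigma')$ has gap at least $-4d$. By strong convexity,

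$$f(x)\ge e(x)\ge(1-\lambda)\zeta-4d\lambda+\tfrac m2\lambda(1-\lambda)|t'|^2\ge\zeta+\lambda(m/16-8d)>\zeta.$$

If $\lambda=0$, a feasible point other than $z$ has smaller $y$ and hence larger $f$. $\square$

These problems are well conditioned in the sense of [19]. We have $\|\nabla g\|\ge1$, and lowering $y$ verifies (H). Raising $y$ takes a feasible point $x$ to the level surface and decreases $f$ by exactly $g(x)$.

**THEOREM 5.3.** *Let $\psi$ satisfy (C), let $\Delta$ be small enough, and let $L\ge C\log^2(1/\Delta)$. There is a finite family of problems of size at most $L$, satisfying (V) with $\kappa=1$, with the following properties.*

*(a) The problems share the function $f$ and a strict local solution $z$, which is not a $\Delta$-solution of any of them.*

*(b) There is a choice of exact solutions to (2.1) for which the following holds. Let a procedure, possibly adaptive and randomized, see $S$ only through these solutions. If it obtains $\eta>0$ with probability at least $1/2$ on each problem of the family, then its worst-case number of linearized problems is at least (1.2).*

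*Proof.* (1) We hide one good vertex, in the manner of the classical information bounds [16]. Choose $\rho$ in Lemma 5.1 so that $\Delta\le d\le C\Delta$. Take

$$M=\min\{(2\rho)^{-r},\ \lfloor cL/\log^2(1/\Delta)\rfloor\}\ge1$$

distinct dyadic cubes of side $\rho$ in $[\frac12,1]^r$. Let $P_1,\dots,P_M$ be their polytopes, and choose $P_0$ with $\zeta\in[-d,0]$.

Let $h$ be the largest power of two not exceeding $\rho^{s/2}$. Divide the $M$ cubes into cubes of side $h$, and let $\mathcal N$ be the set of their centers. Then

$$|\mathcal N|=M(\rho/h)^r\ge cM\Delta^{-\alpha},$$

which is at least of the order (1.2).

For $a\in\mathcal N$, let $P_{M+1}$ be a point $(a,\sigma_a)$ with gap in $[-4d,-3d]$. Form (5.5) from $P_0,\dots,P_{M+1}$. Every coefficient and position takes $O(\log(1/\Delta))$ bits, so the size is at most $CM\log^2(1/\Delta)\le L$. Since $f_*\le-3d<\zeta-\Delta$, assertion (a) follows from Lemma 5.2.

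(2) Problem (2.1) maximizes $\langle p,t\rangle-y$ for some slope $p$. We allow any $p\in R^r$. At an optimum $y=\sigma-\zeta$, so the problem is to maximize $\langle p,t\rangle-\sigma$ over the convex hull.

Fix a maximizer $u(p)$ among the points of $S_\zeta$ with $\lambda_{M+1}=0$. This set does not depend on $a$, and $g(u(p))\le0$ by (5.6). Return $u(p)$ whenever it is optimal. Otherwise say that $p$ *detects* $a$.

If $p$ detects $a$, then Lemma 5.1(b) gives

$$\langle p,a\rangle-\psi(a)+4d\ge\langle p,t\rangle-\psi(t)-d\quad\text{for }|t-a|\le h/2.$$

By (C) and $d\le Ch^2$, it follows that

$$|p-\nabla\psi(a)|\le\Lambda h/4+10d/h\le Ch.$$

Also $|\nabla\psi(a)-\nabla\psi(a')|\ge m|a-a'|$. Hence each slope detects at most $C$ points of $\mathcal N$.

(3) Fix the random choices of a procedure that solves at most $N$ linearized problems, and run it with the answers $u(p)$. Its slopes detect at most $CN$ points. For every other $a$ this is the true run, and (2.3) gives $\eta\le0$. For uniformly random $a$, the probability of success is therefore at most $CN/|\mathcal N|$. Thus $N\ge c|\mathcal N|$. $\square$

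An algorithm that reads the description of $S$ would see the hidden vertex at once. We next show that reading the description is not expected to improve the exponent. Forcing digits by a concave term goes back to [17, 13]. Here it must be done within one small cube and with almost no loss of precision.

Call $u\in S$ an *escape point* if $f(u)-g(u)<f(z)$. Every feasible point better than $z$ is an escape point. By (2.3), so is one of the points $u^i$ whenever $\eta>0$.

**THEOREM 5.4.** *Let $s>2$, let $\psi$ satisfy (C), and let $0<\alpha'<\alpha$. There are $\theta<1$ and a polynomial-time algorithm, with an oracle for $\psi$, that does the following. From a CNF formula in $N$ variables it produces a problem (5.5), with its strict local solution $z$, and a number $\Delta$ with $\Delta^{-\alpha'}=O(2^{\theta N})$, such that:*

*(a) if the formula is satisfiable, then $z$ is not a $\Delta$-solution;*

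*(b) every rational escape point yields a satisfying assignment in polynomial time.*

*Proof.* (1) Decreasing $s$ slightly if necessary, assume that it is rational. Choose an integer $n_0$ with

$$\theta:=(\alpha'/\alpha)(1+2/n_0)<1.$$

Put $B=3\cdot2^{n_0}$ and $J=\lceil N/(rn_0)\rceil$. After padding, divide the variables into blocks $(i,j)$, with $i\le r$ and $j\le J$, of $n_0$ variables each. An assignment to a block is a digit $a\in\{0,\dots,2^{n_0}-1\}$.

Take the largest sufficiently small dyadic $\rho$ for which

$$\tfrac m8\rho^2B^{-2J}\ge4d.\tag{5.7}$$

Then $\rho^{s-2}\ge cB^{-2J}$. Set $\Delta=d$. We obtain

$$\Delta^{-\alpha}\le C\rho^{-r(s-2)/2}\le CB^{rJ}=O(2^{N(1+2/n_0)}),$$

which gives the stated bound on $\Delta$.

(2) Take one polytope $P_Q$ with $Q\subset[\frac12,1]^r$. For each $i$, suppressed in the notation, and each $1\le j\le J$, add the constraints

$$0\le\tau_{ja}\le\pi_{ja},\qquad\sum_a\pi_{ja}=1,\qquad\tau_j=\sum_a\tau_{ja},$$

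$$B\tau_{j-1}=\sum_a3a\pi_{ja}+\tau_j,\qquad B^2\mu_{j-1}=\sum_a(9a^2\pi_{ja}+6a\tau_{ja})+\mu_j,$$

with $\tau_0=\bar u_i$, $\mu_0=q_i$ and $\tau_J=\mu_J=0$.

For each clause, require the sum of $\pi_{ija}$ to be at least 1, where the sum runs over all $(i,j,a)$ such that digit $a$ in block $(i,j)$ satisfies the clause. Call the resulting polytope $P_1$. Choose $P_0$ with $\zeta\in[3d,4d]$, and form (5.5).

Given a satisfying assignment, concentrate each $\pi_j$ on its digit $a_j$. Put $\tau_{j-1}=(3a_j+\tau_j)/B\in[0,1]$ and $\mu_j=\tau_j^2$. By Lemma 5.1(b), this extends to a point of $P_1$ with $e\le d<\zeta-\Delta$. This proves (a).

(3) At any point of $P_1$, let $A$ be a random digit with law $\pi_j$, and put $Z=\tau_{jA}/\pi_{jA}\in[0,1]$. The constraints give

$$B^2(\mu_{j-1}-\tau_{j-1}^2)=9\operatorname{Var}A+6\operatorname{Cov}(A,Z)+\mu_j-\tau_j^2.$$

Let $A'$ be an independent copy of $A$. Since digits are integers,

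$$\operatorname{Cov}(A,Z)\ge-\tfrac12\mathbb E|A-A'|\ge-\operatorname{Var}A,$$

$$\operatorname{Var}A\ge\tfrac12\mathbb P\{A\ne A'\}\ge\tfrac12\big(1-\max_a\pi_{ja}\big).$$

Iterating over $j$ and summing over $i$, we obtain

$$D\ge B^{-2J}\sum_{i,j}\big(1-\max_a\pi_{ija}\big).\tag{5.8}$$

Choose a most probable digit in every block. If the resulting assignment violates a clause, the constraint for that clause makes the sum in (5.8) at least 1. Then $e\ge4d$ by Lemma 5.1(a) and (5.7).

On the other hand, (5.6) shows that an escape point has $\lambda_1>0$ and $e(x^1/\lambda_1)<\zeta\le4d$. Rounding $x^1/\lambda_1$ therefore satisfies the formula. $\square$

The strong exponential time hypothesis (SETH) [10] implies that CNF satisfiability cannot be decided in time $2^{\theta N}$ times a polynomial in the formula length, for any $\theta<1$. Its randomized version excludes bounded-error algorithms as well.

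**COROLLARY 5.5.** *Let $s>2$. Consider the task of finding an escape point, given $\Delta$, a problem satisfying (V) with $\kappa=1$, and a strict local solution that is not a $\Delta$-solution.*

*(a) Let $\psi$ satisfy (C) and have an oracle computable in polynomial time. The task cannot be solved in time $(L+\log(1/\Delta))^{O(1)}$ unless $\mathrm P=\mathrm{NP}$. It cannot be solved in time $L^{O(1)}\Delta^{-\alpha'}$ with $\alpha'<\alpha$ unless SETH fails.*

*(b) For rational $s$, the same two bounds hold with probability one for algorithms with an oracle for the function of Example 4.5, assuming respectively $\mathrm{NP}\not\subset\mathrm{BPP}$ and randomized SETH.*

*Proof.* (a) Run the supposed algorithm, with a clock, on the problem from Theorem 5.4, and check the resulting assignment. Note that $\log(1/\Delta)=O(N)$.

(b) We use a standard random oracle argument (compare [4]). Encode the coefficients of (4.1) by independent fair bits. The series and its gradient converge geometrically, with at most $2^r$ nonzero terms per layer at any point. So the oracle can be computed from these bits in polynomial time.

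There are only countably many clocked satisfiability algorithms arising as in (a). If (b) fails, one of them is correct on all formulas for a set of bit sequences of positive measure. By martingale convergence, fixing finitely many bits makes the conditional measure of this set exceed $2/3$. Tossing coins for the other bits, as they are requested, gives a bounded-error algorithm that contradicts the hypothesis. $\square$

## 6. Conclusion

For linear programs with one constraint $\psi(t)\ge y$, where $\psi\in C^s$ is fixed and strongly convex in $r$ variables, we have shown the following.

- (i) For almost every $\psi$ and all problems satisfying (V), a resolving set can be constructed at cost (1.1).
- (ii) For every $\psi$ and $L\ge C\log^2(1/\Delta)$, no procedure using only linearized problems improves on (1.1) by more than a factor $O(\log^{r+4}(1/\Delta))$.
- (iii) For almost every $C^2$ function, $\Delta$-solutions can be found in polynomial oracle time. For every $C^s$ function with $s>2$, finding them is as hard as satisfiability, relative to the oracle.

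The constants depend on $r$, $s$ and $\psi$, and we have not optimized the logarithmic factors. The functions attaining (1.1) come from a random series. We do not know whether a function computable in polynomial time can have the property in Corollary 4.4.
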